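# Private Contingency Tables by Symmetry

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A contingency table groups a population by two public attributes and reports the sum of a private attribute in each cell, row and column. An agency that wants to publish exact sums can protect individuals by withholding some of them. It must choose with care, since the decision to withhold a sum can itself be informative.

Nabar and Mishra [9] gave a suppression algorithm that makes each decision on simulated data. It draws data sets that agree with everything released so far, and releases the next true sum if that release would be unsafe for only a few of them. Their main theorem [9, Theorem 2] says that the resulting table is $\epsilon$-semantically private with probability at least $1-\delta$. In its setting, the data comes from a distribution known to the agency and the attacker, and sampling and safety checks are exact. There are at most $T$ decisions, where $T$ is the number of cells including the margins.

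We give a simpler proof of this theorem, in the same setting and with the same constants. The proof in [9] introduces the probability that a release is unsafe, splits into cases according to its size, and applies a Chernoff bound. We replace these three steps with one count. Suppose the algorithm draws $s$ samples and tolerates $t$ unsafe ones. Given the past, the true data set is just one more sample. Among these $s+1$ data sets, at most $t+1$ can be unsafe and yet pass a test conducted on the others. So a decision goes wrong with probability at most $(t+1)/(s+1)$.

Our contributions are as follows:

- In Section 3, we show that the tail estimate used in [9] fails for the sample size prescribed there. The new proof thus also closes a gap.
- In Section 5.1, we bound the failure probability for any sample size, threshold and number of decisions. The theorem of [9] is a special case. The proof, given in the Appendix, uses only Bayes' rule, symmetry and a union bound.
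- In Section 5.2, we separately shorten the reduction behind the sampler of [9, Theorem 4] for independent Boolean attributes. Like the original, it relies on the perfect matching sampler of [4]. The privacy proof does not use it.

## 2 Related Work

Simulatable auditing is due to Kenthapadi, Mishra and Nissim [6], and was developed further in [8]. The idea of deciding on sampled data sets comes from this work, as does the observation that such decisions reveal nothing new. The first step of our proof is that observation written out. The privacy analyses in [6, 8, 9] are the closest to ours, and all proceed by estimating a probability with a concentration inequality. We know of no other proof of the theorem of [9].

Treating the real data as one of the simulations is an old idea in statistics. It underlies the Monte Carlo tests of Dwass [3] and Barnard [1] (see also [2]) and conformal prediction [11]. Our count is their rank argument, applied to a statistic with two values. Our contribution is to recognize that it proves the privacy theorem directly. In related work, Jung et al. [5] simplify the generalization theorem for differential privacy by redrawing the data from its posterior given a transcript.

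The graph in Section 5.2 is a weighted adaptation of the construction used for Eulerian orientations by Schrijver [10] and by Mihail and Winkler [7].

## 3 Tail Bounds Lose Too Much

Consider a single decision, and let $p$ be the probability, given the past, that the true answer is unsafe. The proof in [9] asserts that if $p>\delta/T$, then the answer is released with probability at most $\delta/T$.

**An Example:** Take three rows, three columns and $\delta=0.2$, as in the first experiment of [9]. Then $T=16$ and $\delta/T=1/80=0.0125$. The algorithm draws $\lceil 80\ln 80\rceil=351$ samples and releases the answer if at most two are unsafe. As $p$ decreases to $1/80$, the release probability tends to

$$\sum_{j=0}^{2}\binom{351}{j}\Big(\frac1{80}\Big)^j\Big(\frac{79}{80}\Big)^{351-j}\approx 0.18.$$

So the assertion fails. The usual Chernoff bound gives only $(\delta/T)^{1/8}$. Multiplying the sample size and the threshold by eight would restore the step, but for a different algorithm.

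A breach, however, requires both that the samples pass and that the true answer is unsafe. We will bound this joint event directly, without mentioning $p$.

## 4 Framework

### 4.1 Privacy Definition

The private values of $N$ individuals form a data set $X=(X_1,\dots,X_N)$, drawn from a discrete distribution $D$. Both the suppressor and the attacker know $D$. The values need not be independent or Boolean. Probabilities are taken over $X$ and the suppressor's coins.

**Definition 1 ($\epsilon$-Semantic Privacy [9])** *A published table $M$ is* $\epsilon$-semantically private *if, for all $k$ and $v$ with $P(X_k=v)>0$,*

$$\left|1-\frac{P(X_k=v\mid M)}{P(X_k=v)}\right|\le\epsilon .$$

Here we condition on the event that the suppressor outputs $M$, including its bins and its pattern of suppressions.

### 4.2 Queries and Safety

A *query* $q$ is a function of the data set. In our application it is the value of a cell, or the pair of sums obtained by splitting a row or column in two.

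Call a nonempty subset $C$ of the support of $D$ *safe* if the inequalities of Definition 1 hold with the event $X\in C$ in place of $M$. The whole support is safe. Given $C$ and $q$, call a data set $x\in C$ *bad* if the set

$$\{y\in C: q(y)=q(x)\}$$

is not safe. This is the condition checked by the subroutine Safe of [9].

## 5 Analysis of Cell Suppression

### 5.1 The General Suppressor

The suppressor of [9] first tests row and column splits (its Algorithm 2) and then tests interior cells (its Algorithm 3). Both phases repeat the same round, so we describe them together. The parameters $s$ and $t$ are nonnegative integers, and $C$ holds the data sets that agree with all answers released so far.

**Algorithm 1** The suppressor of [9]

1. Let $C$ be the support of $D$.
2. In each round:
   - (a) Choose a query $q$, using only the history of the run and fresh coins.
   - (b) Draw $S_1,\dots,S_s$ independently from $D$ conditioned on $C$, using fresh coins.
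   - (c) If at most $t$ of these samples are bad, release $q(X)$ and set $C\leftarrow\{y\in C:q(y)=q(X)\}$. Otherwise refuse the split or suppress the cell.
3. Publish the table $M$ of released sums, or no table if the binning failed.

The sum of a bin that was later split can be recovered by adding its parts. Hence a published table determines the final set $C$: it consists of the data sets that agree with the visible entries.

**Parameters:** For a table with at most $m$ rows and $n$ columns, and for $0<\delta<1$, the choices in [9] are

$$T=(m+1)(n+1),\qquad L=\ln\frac T\delta,\qquad s=\frac T\delta\,L,\qquad t=\Big\lfloor \frac L2\Big\rfloor, \tag{1}$$

where $s$ may be rounded either way. The second assertion below is Theorem 2 of [9].

**Theorem 1** *Let $X$ be drawn from any discrete distribution $D$, let $\epsilon\ge0$, and suppose Algorithm 1 runs for at most $R$ rounds. The probability that it publishes a table that is not $\epsilon$-semantically private is at most*

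$$R\cdot\frac{t+1}{s+1}.$$

*In particular, with the parameters (1) and at most $T$ rounds, this probability is at most $\delta$.*

We prove this in the Appendix. The bound also shows that privacy does not need the logarithm in the sample size: $t=0$ and $s=\lceil R/\delta\rceil-1$ suffice.

**Note on the Number of Rounds:** The count of $T$ decisions is the one used in the proof in [9], and some limit is necessary. Take four independent fair bits and $\epsilon<1$, and retest a split into two pairs until it is accepted. It is eventually accepted, and with probability $3/4$ one of the pairs has sum $0$ or $2$, which exposes its members.

The median binning suggested in [9] can use somewhat more than $T$ rounds once refused splits are counted. The first bound of Theorem 1 has room for this. If $m,n\ge2$ and each bin is tested at most once, the parameters (1) still give failure probability at most $\delta$. The Appendix contains the arithmetic.

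### 5.2 Special Case: Boolean Data

Now let the $X_k$ be independent bits with $P(X_k=1)=p_k$. Step 2(b) calls for a sample conditioned on the row sums, the column sums and the released interior cells. In [9] this problem is reduced to sampling integral flows, and from there to sampling perfect matchings. We go to matchings in one step, and then use the same external result.

That result is the theorem of Jerrum, Sinclair and Vigoda [4]. Take a bipartite graph with nonnegative rational edge weights, weigh each perfect matching by the product of its edge weights, and suppose the total weight is positive. Then a perfect matching can be sampled within total variation distance $\tau$ of the weight-proportional distribution, in time polynomial in the input length and $\log(1/\tau)$.

**Constructing the Graph:** Form two partitions $\mathcal A$ and $\mathcal B$ of the individuals. Each released interior cell is a block of both. The remaining individuals are grouped by row in $\mathcal A$ and by column in $\mathcal B$. After the released cells are subtracted from the margins, the constraints say exactly that each block $F$ contains a prescribed number $\sigma(F)$ of ones.

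Create $\sigma(A)$ *one-seats* for each $A\in\mathcal A$, and $|B|-\sigma(B)$ *zero-seats* for each $B\in\mathcal B$. Both partitions prescribe the same total number of ones, so there are $N$ seats. Join individual $k$ to the one-seats of its $\mathcal A$-block with weight $p_k$, and to the zero-seats of its $\mathcal B$-block with weight $1-p_k$.

A perfect matching defines a data set $x$, where $x_k$ is the type of the seat taken by $k$. Every seat is filled, so $x$ meets the constraints. Conversely, each $x$ that meets the constraints arises from exactly

$$\prod_{A\in\mathcal A}\sigma(A)!\ \prod_{B\in\mathcal B}\big(|B|-\sigma(B)\big)!$$

perfect matchings, each of weight $D(x)$. This number does not depend on $x$, so a weight-proportional matching yields the required conditional distribution. Mapping matchings to data sets cannot increase total variation distance. We have therefore recovered Theorem 4 of [9]:

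**Theorem 2** *Let the $X_k$ be independent bits with rational means. Fix row sums, column sums and some interior cell values that together have positive probability. The conditional distribution of $X$ can be sampled within total variation distance $\tau$, in time polynomial in the input length and $\log(1/\tau)$.*

Only the reduction is simplified here. The problem itself contains bipartite perfect matching sampling, as the case in which all margins equal one and each cell holds at most one individual.

## 6 Conclusions and Future Work

The privacy of the suppressor of [9] follows from the symmetry between the true data set and the simulated ones. The argument establishes the published constants and applies to every sample size and threshold. Many pairs $(s,t)$ give the same privacy bound, and we have not studied which of them releases the most cells for a given sampling budget.

## 7 Appendix

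**Proof of Theorem 1:**

*The true data set is a sample.* Let $h$ be a history of the run, listing the queries, samples and answers so far, and let $C$ be the set it determines. Given $X=x$, the probability of $h$ is a product over its steps. Each query or sample contributes a factor that does not depend on $x$. Each released answer contributes the indicator that $x$ gives that answer. Thus $P(h\mid X=x)=w(h)\,\mathbf 1[x\in C]$ for some $w(h)$, and by Bayes' rule

$$P(X=x\mid h)=D(x\mid C). \tag{2}$$

All histories that produce a given table $M$ have the same final $C$, so (2) also holds with $M$ in place of $h$. Hence $M$ is $\epsilon$-semantically private exactly when the final $C$ is safe. Since $C$ starts out safe, a table can fail to be private only if some round *errs*, meaning that $X$ is bad and $q(X)$ is released.

*The count.* Condition on the history up to the choice of a round's query, and put $S_0=X$. By (2), the data sets $S_0,S_1,\dots,S_s$ are independent and identically distributed. Mark an index $i$ if $S_i$ is bad and at most $t$ of the other $s$ data sets are bad. The round errs exactly when index $0$ is marked.

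If any index is marked, then at most $t+1$ of the data sets are bad. So there are never more than $t+1$ marked indices. By symmetry all $s+1$ indices are equally likely to be marked, and therefore

$$P(\text{the round errs})=\frac{E[\text{number of marked indices}]}{s+1}\le\frac{t+1}{s+1}.$$

Averaging over histories and summing over the rounds gives the first assertion.

*The constants.* Under (1) we have $t+1\le L$. For $t=0$ this holds because $L>\ln4>1$, and otherwise $t+1\le2t\le L$. Since $s+1\ge TL/\delta$, we get $T(t+1)/(s+1)\le\delta$. ∎

**Counting Refused Splits (Section 5.1):** This calculation supports the note after Theorem 1 and is not part of its proof. Suppose $m,n\ge2$, each bin is tested at most once, and splitting stops at $m$ rows and $n$ columns.

The row bins form a binary tree. If it has $m$ leaves, it has $2m-1$ nodes, and the last two created are never tested. Otherwise it has at most $2m-3$ nodes. So there are at most $2m-3$ row tests, and likewise at most $2n-3$ column tests. Adding the interior cells, we may take

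$$R=mn+2m+2n-6=T+m+n-7.$$

If $m+n\le7$, then $R\le T$ and we are done. Otherwise $T\ge21$, so $L>3$ and $\lfloor L/2\rfloor+1\le 3L/4$. Also $4T-3R=(m-2)(n-2)+18>0$. Hence

$$R\cdot\frac{t+1}{s+1}\le\frac{4T}{3}\cdot\frac{3L/4}{TL/\delta}=\delta .$$
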